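# Well-Tempered Metadynamics as an Inverse Problem: Almost Sure Convergence and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Well-tempered metadynamics estimates the free energy $F=-\log p$ of a collective variable with unknown density $p$. It does so by adding Gaussian hills of a fixed width $\sigma$ to the potential of a running simulation. We determine whether this estimate converges, and how fast.

We start from the description, due to Que and Belkin, of the inverse density $1/p$ as the solution of a Fredholm equation of the first kind. Metadynamics is a stochastic iteration for this equation, and $n$ hills act like Tikhonov regularization with a parameter of order $1/\log n$.

For periodic collective variables sampled by overdamped Langevin or Metropolis dynamics, we prove almost sure convergence for all values of the parameters. We assume no bound on the bias and no separation of time scales.

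We then show that $n$ hills resolve the Fourier modes of $F$ up to frequency $\sigma^{-1}\sqrt{2\log\log n}$ and no further, and we find the exact power of $1/\log n$ that governs the error. This power never exceeds one, so the $n^{-1/2}$ decay seen in simulations cannot last. Averages obtained by reweighting the same trajectory do converge at rate $n^{-1/2}$.

## 1 Introduction

Computing free energies is a basic task of molecular simulation. One is given a Gibbs measure $\pi\propto e^{-U}$ and a *collective variable* $\xi$, such as a few torsion angles. The aim is to find the density $p$ of $\xi$ under $\pi$. Direct simulation is slow because it seldom enters the regions where $p$ is small.

Metadynamics [15] drives the simulation into these regions by raising the potential wherever it has already been. In the widely used *well-tempered* form [4], the state $X_{n+1}$ is obtained from $X_n$ by running the dynamics for a fixed time in the potential $U+V_n\circ\xi$. The bias $V_n$ then receives a Gaussian hill $k$ centered at $Z_{n+1}=\xi(X_{n+1})$:

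$$V_{n+1}=V_n+h_{n+1}\,k(\cdot-Z_{n+1}),\qquad h_{n+1}=\omega\, e^{-aV_n(Z_{n+1})},\qquad V_0=0. \tag{1}$$

Here $a,\omega>0$ are parameters. With $b=1+a$, the estimate of $-\log p$ is $-bV_n$, up to an additive constant.

The limit of (1) was identified in [9] through its mean-field equation, and convergence has been proved for discrete collective variables [10, 11]. As far as we know, two problems have remained open for (1) itself. The first is to prove convergence without assuming that the bias stays under control. The second is to find the rate. We settle both for periodic collective variables and the two samplers named above.

The main idea is as follows. Normalize $k$ so that $\int k=1$. Que and Belkin [17] recover $w=1/p$ from the Fredholm equation

$$\mathcal K_p w(z):=\int k(z-y)\,w(y)\,p(y)\,dy=1, \tag{2}$$

which they regularize in the reproducing kernel Hilbert space (RKHS) of $k$. They point out that the width of $k$ can stay fixed, at the price of an approximation error that is logarithmic in the regularization parameter.

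Now freeze the bias at $V$ and let the simulation equilibrate. Then $\xi$ has density proportional to $pe^{-V}$, and a hill has height proportional to $e^{-aV}$. The mean hill is therefore a positive multiple of $\mathcal K_pw_V$, where $w_V=e^{-bV}/\int e^{-bV}p$. Constants do not affect the dynamics. So the centered bias $v_n=V_n-\int V_n$ moves, on average, along the residual $\mathcal K_pw_V-1$ of equation (2).

We turn this into a bound for the random iteration. Let $\mathcal H$ be the mean-zero part of the RKHS, and let $\Phi(v)$ be the entropy, defined in Section 5.1, that measures how far $w_v$ is from $1/p$. We prove that almost surely

$$\Phi(v_n)\le\inf_{g\in\mathcal H}\big\{\Phi(g)+\lambda_n\|g\|_{\mathcal H}^2\big\}+O(\lambda_n),\qquad \lambda_n\sim\frac a{\log n}. \tag{3}$$

The infimum is a Tikhonov problem. Thus tempering contributes one logarithm to the rate, and the ill-posedness of (2) contributes a second.

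**Remark 1: Stability.** The main obstacle to (3) is that the bias could trap the sampler. A trajectory that stays at one point builds a peak of height about $a^{-1}\log n$, and barriers of that order can make the mixing time longer than the run. We rule out such barriers by an energy identity. It shows that they can be built only by hills placed where $\Delta V_n$ is very negative. From such a point the sampler can descend, which makes the next hill much taller on average. Hence these hills carry a vanishing share of the total mass.

**Remark 2: Scope.** Our theorems hold for any sampler with the three properties in Section 4.1. We verify them for overdamped Langevin and Metropolis dynamics. We do not treat kinetic Langevin dynamics, adaptive widths, or a bias stored on a grid.

**Remark 3: Finite runs.** Our rates are asymptotic. For narrow hills, the unresolved part of $F$ may be smaller than the statistical error of any feasible run. There is therefore no conflict with the $n^{-1/2}$ decay observed numerically in [4].

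The results of the paper are these.

1. The centered bias converges almost surely, with all its derivatives (Theorem 1).
2. The error is that of a spectral cutoff at frequency $\sigma^{-1}\sqrt{2\log\log n}$ (Theorem 2).
3. For every free energy we compute the exponent of the error on the scale of $\log n$. No system, even one with constant $F$, has a polynomial rate (Theorem 3).
4. Reweighted averages obey a central limit theorem, with the variance they would have if the limiting bias were known in advance (Theorem 4).

## 2 Related work

The closest work is that of Dama, Parrinello and Voth [9]. They pass from (1) to a differential equation by the method of stochastic approximation, and they show that a relative entropy decreases along it. The limit in Theorem 1 and the use of this entropy are theirs. The passage to the differential equation requires control of the random bias, and hence of the mixing time, over an infinite horizon. Lemma 6 supplies this control. We know of no earlier counterpart of Theorems 2 and 3.

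Fort, Jourdain, Lelièvre and Stoltz [10, 11] prove convergence, including stability, for algorithms of this type in which the bias is constant on each of finitely many strata. The iteration is then finite-dimensional and no ill-posed equation appears. Benaïm and Bréhier [5] treat continuous collective variables for a different algorithm, whose bias is the logarithm of a smoothed occupation measure and is bounded by construction.

Benaïm and Gauthier [6] and Jourdain, Lelièvre and Zitt [14] study untempered dynamics, in which the bias keeps fluctuating. Lelièvre, Lin and Monmarché [16] obtain rates for a mean-field version of a related scheme. Raimond [18] allows a self-interaction of logarithmically growing strength, provided the constant in front of the logarithm is small. The weights in Theorem 4 are those of Tiwary and Parrinello [19].

From Que and Belkin [17] we take equation (2), its regularization in the RKHS of the same kernel, and the Fourier truncation that bounds the approximation error. Their paper concerns independent samples and does not consider adaptive dynamics.

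The other tools are also known. The Poisson equation method for Markovian noise is from [7]. Early stopping as a form of regularization is studied in [12, 20]. The sign of the Laplacian on the support of a local energy minimizer is used in [2], and time-averaged Fisher information is used for non-convex sampling in [3].

## 3 Setting and algorithms

### 3.1 Preliminaries

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals, densities and Fourier coefficients on a torus refer to its uniform probability measure. The norm $\|\cdot\|_{C^r}$ is the largest supremum norm of a partial derivative of order at most $r$.

The configuration space is $M=\mathbb T^D$ and the potential $U$ is smooth. The collective variable $\xi:M\to\mathbb T^d$ is smooth, possibly nonlinear, and its Jacobian has rank $d$ everywhere. Then $\xi$ is onto and $p$ is smooth and positive. We fix the additive constant in the free energy by setting

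$$F=-\log p+\int\log p,\qquad v_*=-F/b .$$

The hill is the periodized Gaussian of width $\sigma>0$,

$$k(z)=\sum_{j\in\mathbb Z^d}\kappa_j e^{\mathrm i j\cdot z},\qquad \kappa_j=e^{-\sigma^2|j|^2/2}.$$

It satisfies $0<k\le k(0)$, $\int k=1$ and $\Delta k(0)<0$. We write $\mathcal Kg=k*g$, so that $\mathcal K_pw=\mathcal K(pw)$.

### 3.2 The samplers

For smooth $V$ on $\mathbb T^d$, put $W=U+V\circ\xi$ and $\pi_V\propto e^{-W}$. A *sampler* is a family of Markov kernels $P_V$ on $M$ such that $\pi_VP_V=\pi_V$, and $P_{V+c}=P_V$ for constants $c$. Our two examples are the following.

* **Langevin.** $P_V$ is the transition kernel of $dY_s=-\nabla W(Y_s)\,ds+\sqrt2\,dB_s$ over a fixed time $\delta>0$.
* **Metropolis.** From $x$, propose a uniform point $y$ in the ball of fixed radius $\delta\in(0,\pi)$ around $x$. Accept it with probability $\min(1,e^{W(x)-W(y)})$.

The algorithm starts from any $X_0$. Given $\mathcal F_n=\sigma(X_0,\dots,X_n)$, it draws $X_{n+1}$ from $P_{V_n}(X_n,\cdot)$ and applies (1). We write

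$$m_n=h_1+\dots+h_n=\int V_n,\qquad v_n=V_n-m_n .$$

### 3.3 Two estimators

The *direct estimator* of $F$ is $F_n=-bv_n$. The *reweighted estimator* [19] of an average $\pi f$ is

$$\hat\pi_nf=\frac{\sum_{i<n}e^{V_i(Z_{i+1})-c(V_i)}f(X_{i+1})}{\sum_{i<n}e^{V_i(Z_{i+1})-c(V_i)}},\qquad c(V)=\log\frac{\int e^{bV}}{\int e^{aV}} .$$

## 4 Theoretical analysis: convergence and rates for Gaussian hills

### 4.1 Assumptions

We require a constant $C_0$ such that, for all smooth $V,V'$ and all bounded measurable $f$, the following hold.

* **(A1) Mixing.** $\sum_{l\ge0}\|P_V^lf-\pi_Vf\|_\infty\le e^{C_0(1+\|V\|_{C^2})}\|f\|_\infty$.
* **(A2) Continuity.** $\|P_Vf-P_{V'}f\|_\infty\le C_0\|V-V'\|_{C^1}\|f\|_\infty$.
* **(A3) Descent.** For all $\varepsilon,L>0$ there is an $m_0$ with this property. If $m\ge m_0$, $\|V\|_{C^3}\le m$ and $\Delta V(\xi(x))\le-\varepsilon m$, then
$$P_V(e^{-aV\circ\xi})(x)\ge L\,e^{-aV(\xi(x))}.$$

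These are conditions on the sampler with a frozen bias. Appendices A and B prove them for both samplers of Section 3.2, with no further restriction on $U,\xi,a$ or $\delta$.

### 4.2 Main theorems

In all four theorems the sampler satisfies (A1)–(A3), and $a,\omega,\sigma>0$ are arbitrary.

#### 4.2.1 The direct estimator

**Theorem 1.** *Almost surely, in $C^r(\mathbb T^d)$ for every $r$,*

$$V_n-\frac1a\log n\;\longrightarrow\;\frac1b\log p+\frac1a\log\frac{a\omega}{\int p^{a/b}} .$$

*In particular $F_n\to F$ in every $C^r$. For each bounded measurable $f$, almost surely $\frac1n\sum_{i\le n}f(X_i)\to\pi_{v_*}f$.*

**Remark.** Some condition on the range $S$ of $\xi$ is needed. Suppose that $S\ne\mathbb T^d$ and $S$ has interior points. For each probability measure $\nu$ on $S$, the function $k*\nu$ is analytic and nonconstant, so its oscillation on $S$ is positive. By weak compactness these oscillations are at least some $c>0$. The oscillation of $V_n$ on $S$ is then at least $cm_n$, which tends to infinity.

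To state the rates, define

$$T(R)=\Big(\sum_{|j|>R}|\hat F(j)|^2\Big)^{1/2},\qquad R_n=\frac{\sqrt{2\log\log n}}{\sigma},\qquad \theta=\liminf_{|j|\to\infty}\frac{\log|\hat F(j)|}{\log\kappa_j}\in[0,\infty].$$

**Theorem 2.** *Almost surely, for every $\varepsilon\in(0,1)$,*

$$T\big(\sqrt{1+\varepsilon}\,R_n\big)-O\big((\log n)^{-\varepsilon/2}\big)\le\|F_n-F\|_2\le(1+o(1))\,T\big(\sqrt{1-\varepsilon}\,R_n\big)+O\big((\log n)^{-\varepsilon/2}\big).$$

The remainders are negligible when $T(R)=e^{-o(R^2)}$. The next theorem also covers free energies whose Fourier coefficients decay faster than that.

**Theorem 3.** *Almost surely,*

$$\sum_{n\ge1}\frac{\|F_n-F\|_2}{n}=\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\log\|F_n-F\|_2}{\log\log n}=-\min(\theta,1).$$

**Corollary 5.** *The following hold almost surely.*

1. *There is no $c>0$ with $\|F_n-F\|_2=O((\log n)^{-1-c})$.*
2. *If $F$ does not extend to an entire function, there is no $c>0$ with $\|F_n-F\|_2=O((\log n)^{-c})$.*
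3. *If $T(R)=e^{-(\rho+o(1))R}$ with $\rho>0$, then $\|F_n-F\|_2=\exp\big(-(\rho/\sigma+o(1))\sqrt{2\log\log n}\big)$.*

*Proof.* Parts 1 and 2 follow from Theorem 3, since $\theta>0$ makes $F$ entire. For part 3, take logarithms in Theorem 2 and let $\varepsilon\to0$. ∎

#### 4.2.2 The reweighted estimator

**Theorem 4.**

1. *For bounded measurable real $f$, the variable $\sqrt n(\hat\pi_nf-\pi f)$ converges in law to a centered, possibly degenerate, normal variable. The limit is the same as when the bias is held at $v_*$ throughout the run.*
2. *Fix $\eta>0$ and put $p_n(z)=\sum_{|j|\le n^\eta}\hat\pi_n(e^{-\mathrm ij\cdot\xi})\,e^{\mathrm ij\cdot z}$. Almost surely $\|p_n-p\|_\infty=O(n^{-1/2+(2d+1)\eta})$.*

So the trajectory determines $F$ at nearly the parametric rate. The slow rates come from reading $F$ off the sum of the hills.

## 5 Proofs of the theorems

The constants $C,c>0$ are deterministic. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ along almost every run, and may depend on the run.

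### 5.1 The RKHS and the entropy

For $\tau\ge0$, let $\mathcal H_\tau$ be the Hilbert space of real mean-zero functions with

$$\|g\|_{\mathcal H_\tau}^2=\sum_{j\ne0}\kappa_j^{-2\tau}|\hat g(j)|^2<\infty .$$

These norms increase with $\tau$. For $\tau<1$, the function $k_z=k(\cdot-z)-1$ belongs to $\mathcal H_\tau$, and its norm does not depend on $z$. In $\mathcal H=\mathcal H_{1/2}$ we have $\langle g,k_z\rangle_{\mathcal H}=g(z)$. Cauchy–Schwarz gives $\|g\|_{C^r}\le C_r\|g\|_{\mathcal H}$.

For bounded mean-zero $v$, put

$$\Phi(v)=\frac1b\log\int e^{-b(v-v_*)},\qquad \mu_v=p\,w_v=e^{-b(v-v_*)-b\Phi(v)} .$$

Then $b\Phi(v)=-\int\log\mu_v\ge0$ is the relative entropy of the uniform law with respect to $\mu_v$.

The first and second derivatives of $\Phi$ in direction $g$ are $-\int g\mu_v$ and $b\operatorname{Var}_{\mu_v}(g)$. So $\Phi$ is convex on $\mathcal H$, and its gradient there is bounded and Lipschitz. Up to sign, this gradient is the residual of the Fredholm equation:

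$$-\nabla\Phi(v)=\int k_z\,\mu_v(z)\,dz=\mathcal K(\mu_v-1)=\mathcal K_pw_v-1. \tag{4}$$

Note that $v_*$ need not belong to $\mathcal H$.

Let $e=v-v_*$. Pinsker's inequality gives $\|\mu_v-1\|_1\le\sqrt{2b\Phi(v)}$. Also $-be=\log\mu_v+b\Phi(v)\le|\mu_v-1|+b\Phi(v)$. Since $e$ has mean zero, it follows that

$$b\|e\|_1=2\int(-be)_+\le2\sqrt{2b\Phi(v)}+2b\Phi(v). \tag{5}$$

If $\|e\|_\infty\le1$, Taylor expansion of the exponential gives

$$\Big|\Phi(v)-\frac b2\|e\|_2^2\Big|\le C\|e\|_\infty\|e\|_2^2,\qquad \|\mu_v-1+be\|_2\le C\|e\|_\infty\|e\|_2 . \tag{6}$$

### 5.2 Proof of Theorems 1 and 2

We first show that the barriers in the bias are of smaller order than $\log n$. This lets us bound the sampling error and obtain (3). The theorems then follow from a bound on the approximation error.

#### 5.2.1 Bound for the bias

**Lemma 6.** *Almost surely $m_n\sim a^{-1}\log n$ and $\|v_n\|_{\mathcal H}=o(\log n)$. In particular $\omega e^{-aV_n(z)}=n^{-1+o(1)}$ uniformly in $z$.*

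*Proof.* Since $0\le V_n\le k(0)m_n$, we have

$$\omega e^{-ak(0)m_n}\le h_{n+1}\le\omega .$$

Hence $m_n\to\infty$. Also $\|V_n\|_{C^3}\le\|k\|_{C^3}m_n$.

Consider the energy

$$E_n=\sum_j\frac{|j|^2}{\kappa_j}|\hat V_n(j)|^2=-\sum_{i,l\le n}h_ih_l\,\Delta k(Z_i-Z_l).$$

Its increments are $E_n-E_{n-1}=-2h_n\Delta V_n(Z_n)+h_n^2\Delta k(0)$. As $\Delta k(0)<0$, we get

$$\|v_n\|_{\mathcal H}^2\le E_n\le-2\sum_{i\le n}h_i\,\Delta V_i(Z_i). \tag{7}$$

Let $\tilde m_n=\sum_{i<n}\mathbb E[h_{i+1}\mid\mathcal F_i]$. The martingale $m_n-\tilde m_n$ has predictable quadratic variation at most $\omega\tilde m_n$. On the event that $\tilde m_n$ stays bounded this martingale converges, which is incompatible with $m_n\to\infty$. So $\tilde m_n\to\infty$ almost surely, and the strong law for martingales gives $\tilde m_n\sim m_n$.

Fix $\varepsilon>0$, and call $i$ *bad* if $\Delta V_i(Z_i)\le-\varepsilon m_i$. Fix $L>0$ and apply (A3) with $m=\|k\|_{C^3}m_i$. For every sufficiently large bad $i$,

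$$\mathbb E[h_{i+1}\mid\mathcal F_i]\ge L\omega e^{-aV_i(Z_i)}=Le^{-ak(0)h_i}h_i\ge Le^{-ak(0)\omega}h_i .$$

The total height of the bad hills up to time $n$ is therefore at most $L^{-1}e^{ak(0)\omega}\tilde m_{n+1}+O(1)$. Since $L$ is arbitrary, this total is $o(m_n)$.

In (7), the bad indices contribute $o(m_n^2)$ and the others contribute at most $2\varepsilon m_n^2$. Since $\varepsilon$ is arbitrary, $\|v_n\|_{\mathcal H}=o(m_n)$.

It follows that $V_n=(1+o(1))m_n$ uniformly, so $m_{n+1}-m_n=e^{-(a+o(1))m_n}$. For $0<a'<a<a''$, the increments of $e^{a'm_n}$ tend to zero and those of $e^{a''m_n}$ tend to infinity. Thus $a'm_n\le\log n\le a''m_n$ for large $n$. ∎

#### 5.2.2 Bound for the sampling error

Write $P_n=P_{V_n}=P_{v_n}$ and $\pi_n=\pi_{V_n}$.

**Lemma 7.** *Let $\beta_n$ be random variables with $\beta_n=O(n^{-\alpha})$ for some $\alpha>1/2$. For $n\ge n_0\ge 1$, let $f_n$ be an $\mathcal F_n$-measurable random function from $M$ to a separable Hilbert space, with*

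$$\|f_n\|_\infty+n\|f_{n+1}-f_n\|_\infty\le\beta_n .$$

*Then $\sum_n\big(f_n(X_{n+1})-\pi_nf_n\big)$ converges almost surely. Its tails tend to zero in probability, uniformly over all sequences $(f_n)$ with the same $(\beta_n)$.*

*Proof.* We regard kernels and probability measures as operators on bounded functions. Their norms are unchanged on Hilbert-valued functions, as one sees by pairing with unit vectors.

Let $Q_n=\sum_{l\ge0}(P_n^l-\pi_n)$. By (A1), applied to $v_n$, and Lemma 6, we have $\|Q_n\|\le n^{o(1)}$. Moreover

$$(I-P_n)Q_n=I-\pi_n,\qquad Q_n+\pi_n=(I-P_n+\pi_n)^{-1}.$$

Differentiation along a segment gives $\|\pi_V-\pi_{V'}\|\le\|V-V'\|_\infty$. Together with (A2) and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, this yields

$$\|P_{n+1}-P_n\|+\|Q_{n+1}-Q_n\|\le n^{o(1)}h_{n+1}=n^{-1+o(1)}.$$

Put $g_n=Q_nf_n$ and $D_n=g_n(X_{n+1})-P_ng_n(X_n)$. Then

$$f_n(X_{n+1})-\pi_nf_n=D_n+\big[P_ng_n(X_n)-P_{n+1}g_{n+1}(X_{n+1})\big]+(P_{n+1}g_{n+1}-P_ng_n)(X_{n+1}). \tag{8}$$

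The bracket telescopes, and $\|P_ng_n\|_\infty\le n^{o(1)}\beta_n\to0$. The last term has norm at most $n^{-1+o(1)}\beta_n$, which is summable. These bounds depend on $(f_n)$ only through $(\beta_n)$.

It remains to treat $\sum D_n$. We have $\|D_n\|\le2\|g_n\|_\infty$, and $s_N=4\sum_{n\ge N}\|Q_n\|^2\beta_n^2$ tends to zero almost surely. Given $\eta>0$, keep only those terms $D_n$, $n\ge N$, for which $4\sum_{i=N}^n\|g_i\|_\infty^2\le\eta^3$. This condition is $\mathcal F_n$-measurable, so the kept terms form a martingale with second moments at most $\eta^3$.

That martingale converges, and no term is dropped on the event $\{s_N\le\eta^3\}$. Letting $N\to\infty$ proves almost sure convergence. Chebyshev's inequality gives the uniform bound

$$\mathbb P\Big(\Big\|\sum_{n\ge N}D_n\Big\|>\eta\Big)\le\eta+\mathbb P(s_N>\eta^3).\qquad∎$$

Define

$$\gamma_n=\omega\,\pi_n(e^{-aV_n\circ\xi})=n^{-1+o(1)},\qquad\Gamma_n=\sum_{i<n}\gamma_i,\qquad\mu_n=\mu_{v_n}.$$

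We will apply Lemma 7 to functions $f_n=(\omega e^{-aV_n}\phi)\circ\xi$ with $\phi$ bounded. By Lemma 6 they satisfy

$$\|f_n\|_\infty+n\|f_{n+1}-f_n\|_\infty\le n^{-1+o(1)}\|\phi\|_\infty,\qquad\pi_nf_n=\gamma_n\int\phi\,\mu_n . \tag{9}$$

The choice $\phi=1$ shows that $m_n-\Gamma_n$ converges. Hence $\Gamma_n\sim a^{-1}\log n$.

Next take $\phi(z)=k_z\in\mathcal H_\tau$ with $\tau<1$. By (4),

$$v_{n+1}=v_n-\gamma_n\nabla\Phi(v_n)+\zeta_n,\qquad\zeta_n=f_n(X_{n+1})-\pi_nf_n .$$

Lemma 7, applied to $n^{1/4}f_n$, shows that $\sum n^{1/4}\zeta_n$ converges in $\mathcal H_\tau$. Set $t_n=\sum_{i\ge n}\zeta_i$ and $u_n=v_n+t_n$. Summation by parts bounds $t_n$, and we obtain

$$\|t_n\|_{\mathcal H_\tau}=O(n^{-1/4})\ \text{ for all }\tau<1,\qquad u_{n+1}=u_n-\gamma_n\nabla\Phi(v_n)=u_n+\gamma_n\mathcal K(\mu_n-1). \tag{10}$$

The next lemma contains (3), with $\lambda_n=1/\Gamma_n$.

**Lemma 8.** *There is an almost surely finite $\Xi$ such that, for all $n\ge1$ and all $g\in\mathcal H$,*

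$$\Phi(v_n)+\frac{\|v_n-g\|_{\mathcal H}^2}{4\Gamma_n}\le\Phi(g)+\frac{\|g\|_{\mathcal H}^2+\Xi}{\Gamma_n}.$$

*Proof.* All norms here are in $\mathcal H$. Put $\epsilon_i=\gamma_i\|t_i\|+\gamma_i^2=O((1+i)^{-6/5})$. Since $\nabla\Phi$ is bounded and Lipschitz,

$$\Phi(u_{i+1})\le\Phi(u_i)-\gamma_i\langle\nabla\Phi(u_i),\nabla\Phi(v_i)\rangle+C\gamma_i^2\le\Phi(u_i)+C\epsilon_i .$$

Also $|\Phi(u_i)-\Phi(v_i)|\le C\|t_i\|$. Hence $\Phi(v_n)\le\Phi(v_i)+O((1+i)^{-1/5})$, uniformly in $n\ge i$.

Convexity gives $\langle\nabla\Phi(v_i),v_i-g\rangle\ge\Phi(v_i)-\Phi(g)$. Therefore

$$\|u_{i+1}-g\|^2\le\|u_i-g\|^2-2\gamma_i\big(\Phi(v_i)-\Phi(g)\big)+C\epsilon_i,$$

where $C$ does not depend on $g$. Sum over $i<n$ and use $\sum_i\gamma_i(1+i)^{-1/5}<\infty$ to get

$$\|u_n-g\|^2+2\Gamma_n\big(\Phi(v_n)-\Phi(g)\big)\le\|u_0-g\|^2+O(1)\le2\|g\|^2+O(1).$$

Finally $\|u_n-g\|^2\ge\frac12\|v_n-g\|^2-\|t_n\|^2$. Dividing by $2\Gamma_n$ completes the proof. ∎

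#### 5.2.3 Bound for the approximation error

Put $e_n=v_n-v_*$, so that $F_n-F=-be_n$. The radius $R_n$ is chosen so that $e^{-\sigma^2R_n^2/2}=1/\log n$. Taking $g=0$ in Lemma 8 gives

$$\|v_n\|_{\mathcal H}^2=O(\log n). \tag{11}$$

Now let $g$ be the Fourier truncation of $v_*$ to $|j|\le\sqrt{1-\varepsilon}\,R_n$. Then $\|g\|_{\mathcal H}^2\le(\log n)^{1-\varepsilon}\|v_*\|_2^2$ and $\|g-v_*\|_\infty\to0$. By Lemma 8 and (6),

$$\Phi(v_n)\le\frac{1+o(1)}{2b}\,T\big(\sqrt{1-\varepsilon}\,R_n\big)^2+O\big((\log n)^{-\varepsilon}\big). \tag{12}$$

Because $F$ is smooth, the right side is $O(R_n^{-s})$ for every $s$. By (5), so is $\|e_n\|_1$. Splitting the Fourier series at $2R_n$ gives

$$\|e_n\|_{C^r}\le CR_n^{r+d}\|e_n\|_1+\sum_{|j|>2R_n}|j|^r|\hat v_*(j)|+\|v_n\|_{\mathcal H}\Big(\sum_{|j|>2R_n}|j|^{2r}\kappa_j\Big)^{1/2}.$$

In the last sum $\kappa_j\le(\log n)^{-3}\kappa_j^{1/4}$, so by (11) the last term is $O(1/\log n)$. Thus

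$$\|e_n\|_{C^r}=O(R_n^{-s})\quad\text{for all }r,s. \tag{13}$$

*Proof of Theorem 2.* By (13) and (6), $\Phi(v_n)=\frac{1+o(1)}{2b}\|F_n-F\|_2^2$. The upper bound now follows from (12).

For the lower bound, project onto the frequencies $|j|>\sqrt{1+\varepsilon}\,R_n$. The projection of $F$ has norm $T(\sqrt{1+\varepsilon}\,R_n)$. The projection of $F_n$ has norm at most $b(\log n)^{-(1+\varepsilon)/2}\|v_n\|_{\mathcal H}$, which is $O((\log n)^{-\varepsilon/2})$ by (11). ∎

*Proof of Theorem 1.* By (13), $v_n\to v_*$ in every $C^r$. Lemma 7 with $f_n=f/n$, followed by Kronecker's lemma, gives $\frac1n\sum_{i<n}(f(X_{i+1})-\pi_if)\to0$. Since $\pi_if\to\pi_{v_*}f$, this proves the law of large numbers.

It remains to find the constant. We have $e^{am_{n+1}}-e^{am_n}=a\omega e^{-av_*(Z_{n+1})}+o(1)$. Write $v_*=b^{-1}\log p+c_*$. The law of large numbers then gives

$$\frac{e^{am_n}}n\to a\omega\,\frac{\int pe^{-bv_*}}{\int pe^{-v_*}}=\frac{a\omega\,e^{-ac_*}}{\int p^{a/b}} .$$

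Take logarithms and use $V_n=m_n+v_n$. ∎

The last limit also shows that $\gamma_n\sim1/(an)$.

### 5.3 Proof of Theorem 3

Step 1 below, together with $e_n\to0$, shows that the limit superior is at most $-\min(\theta,1)$. Step 2 gives the reverse inequality when $\theta<1$. Step 3 proves that the series diverges, which gives the reverse inequality when $\theta\ge1$.

**Step 1. If $0<\tau<\min(\theta,1)$, then $\|e_n\|_2=O((\log n)^{-\tau})$.**

In this case $v_*\in\mathcal H_\tau$, so $y_n=u_n-v_*=e_n+t_n$ lies in $\mathcal H_\tau$. By (10),

$$y_{n+1}=(I-b\gamma_n\mathcal K)\,y_n+\gamma_n\mathcal Kd_n,\qquad d_n=\mu_n-1+by_n .$$

By (6) and (10), $\|d_n\|_2\le C\|e_n\|_\infty\|y_n\|_2+O(n^{-1/4})$. Since $\log\Gamma_n$ is of order $R_n^2$, (13) lets us write this as

$$\|d_n\|_2\le\delta_n\max\big(\|y_n\|_2,\Gamma_n^{-\tau}\big),\qquad\delta_n=o(1/\log\Gamma_n).$$

Choose $N\ge1$ such that $b\gamma_n\le1$ for $n\ge N$. For $\kappa,\alpha\in[0,1]$ and $s\ge0$ we have $\kappa^\alpha e^{-b\kappa s}\le(1+s)^{-\alpha}$, because $\kappa(1+s)\le e^{\kappa s}$. Iterate the recursion from $N$, and use this inequality on each Fourier mode, with $\alpha=\tau$ and with $\alpha=1$. This gives

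$$\|y_n\|_2\le\frac{\|y_N\|_{\mathcal H_\tau}}{(1+\Gamma_n-\Gamma_N)^\tau}+B_n\sum_{i=N}^{n-1}\frac{\gamma_i\delta_i\Gamma_i^{-\tau}}{1+\Gamma_n-\Gamma_{i+1}},\qquad B_n=1+\max_{N\le i<n}\Gamma_i^\tau\|y_i\|_2 .$$

The terms with $\Gamma_{i+1}\le\Gamma_n/2$ sum to at most $2\Gamma_n^{-1}\sum_{i=N}^{n-1}\gamma_i\delta_i\Gamma_i^{-\tau}$. This is $o(\Gamma_n^{-\tau})$ because $\tau<1$ and $\delta_i\to0$.

In the remaining terms $\delta_i\Gamma_i^{-\tau}=o(\Gamma_n^{-\tau}/\log\Gamma_n)$, while $\sum_i\gamma_i/(1+\Gamma_n-\Gamma_{i+1})\le2\log(1+\Gamma_n)$. So they too sum to $o(\Gamma_n^{-\tau})$.

Hence $\Gamma_n^\tau\|y_n\|_2\le O(1)+o(1)B_n$, which forces $B_n$ to be bounded. The claim follows.

**Step 2. If $0<\tau<1$ and $\|e_n\|_2=O((\log n)^{-\tau})$, then $\theta\ge\tau$.**

By (6), $\sum_{i<n}\gamma_i\|\mu_i-1\|_2=O((\log n)^{1-\tau})$. By (10),

$$v_*=t_0-t_n-e_n+\mathcal K\sum_{i<n}\gamma_i(\mu_i-1).$$

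Therefore, uniformly in $j$,

$$|\hat v_*(j)|\le\kappa_j^\tau\|t_0\|_{\mathcal H_\tau}+O\big((\log n)^{-\tau}\big)+\kappa_j\,O\big((\log n)^{1-\tau}\big).$$

Taking $n=\lceil e^{1/\kappa_j}\rceil$ gives $|\hat v_*(j)|=O(\kappa_j^\tau)$ as $|j|\to\infty$. Thus $\theta\ge\tau$.

**Step 3. The series diverges.**

The idea is that faster convergence would let us recover the random hill centers from the deterministic limit $v_*$.

Suppose that the event $\mathcal E=\{\sum_n\|e_n\|_2/n<\infty\}$ has positive probability. On $\mathcal E$ we have $\sum_n\gamma_n\|\mu_n-1\|_2<\infty$, by (6).

For $q\ge1$ let $\psi_q(z)=\prod_{l=1}^d\cos^{2q}(z_l/2)$ and $\phi_q=\psi_q-\int\psi_q$. Each $\phi_q$ is a trigonometric polynomial with mean zero and $|\phi_q|\le1$. As $q\to\infty$, $\phi_q$ tends pointwise to the indicator of $\{0\}$. Put

$$S_{q,N}(z)=\sum_{i\le N}h_i\phi_q(z-Z_i)=\sum_{j\ne0}\frac{\hat\phi_q(j)\,\hat v_N(j)}{\kappa_j}\,e^{\mathrm ij\cdot z}.$$

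The last sum is finite. So as $N\to\infty$, $S_{q,N}$ converges uniformly to the *deterministic* function $S_q$ obtained by replacing $v_N$ with $v_*$.

Let $z$ be either a constant or one of the variables $Z_{n_0}$. Apply Lemma 7 and (9) with $\phi=\phi_q(z-\cdot)$. The bounds do not depend on $q$, and $|\pi_nf_n|\le\gamma_n\|\mu_n-1\|_2$. Hence, for every $\eta>0$,

$$\lim_{N\to\infty}\ \sup_q\ \mathbb P\big(\mathcal E\cap\{|S_q(z)-S_{q,N}(z)|>\eta\}\big)=0. \tag{14}$$

Let $\mathcal A$ be the countable set of points that are atoms of the law of some $Z_n$. For a constant $z\notin\mathcal A$ and fixed $N$, almost surely $S_{q,N}(z)\to0$ as $q\to\infty$. Since $S_q(z)$ is deterministic and $\mathbb P(\mathcal E)>0$, (14) implies

$$S_q(z)\to0\quad\text{for every }z\notin\mathcal A .$$

The set $\xi^{-1}(\mathcal A)$ is $\pi_{v_*}$-null. By Theorem 1, almost surely some $Z_n$ lies outside $\mathcal A$. Choose $n_0$ such that $\mathcal E'=\mathcal E\cap\{Z_{n_0}\notin\mathcal A\}$ has positive probability.

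On $\mathcal E'$ we have $S_q(Z_{n_0})\to0$. However, for every $N\ge n_0$,

$$\lim_{q\to\infty}S_{q,N}(Z_{n_0})\ge h_{n_0}\ge\omega e^{-ak(0)\omega n_0}.$$

This contradicts (14) with $z=Z_{n_0}$ and $\eta=\frac12\omega e^{-ak(0)\omega n_0}$. ∎

### 5.4 Proof of Theorem 4

The functional $c$ is Lipschitz in the supremum norm and commutes with adding constants. Put

$$f_n=e^{v_n\circ\xi-c(v_n)}(f-\pi f).$$

Then $\pi_nf_n=0$ exactly, and $\|f_{n+1}-f_n\|_\infty=O(1/n)$. The error $\hat\pi_nf-\pi f$ equals $\sum_{i<n}f_i(X_{i+1})$ divided by the sum of the weights. By Theorem 1, the mean of the weights tends to a positive deterministic constant.

(1) A star will denote the objects built from $v_*$. Since $v_n\to v_*$ in $C^2$, the identities in the proof of Lemma 7 give $P_n\to P_*$ and $Q_n\to Q_*$ in norm. So $g_n\to g_*$ uniformly. By (8),

$$\sum_{i<n}f_i(X_{i+1})=\sum_{i<n}D_i+o(\sqrt n).$$

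The conditional variance of $D_i$ is $\big(P_*(g_*^2)-(P_*g_*)^2\big)(X_i)+o(1)$. By Theorem 1, the average of these variances tends to $\pi_*\big(g_*^2-(P_*g_*)^2\big)$.

Each $D_i$ is a bounded random variable, because $m_i\le\omega i$. The conditional Lindeberg condition holds because $|D_i|\le2\|g_i\|_\infty$, a bound that is $\mathcal F_i$-measurable and almost surely bounded in $i$. The martingale central limit theorem [13, Corollary 3.1] now gives the claim. The same calculation with $V_n\equiv v_*$ gives the same limit.

(2) Use the bounded $\ell^2$-valued function $f=\big((1+|j|)^{-d}e^{-\mathrm ij\cdot\xi}\big)_{j\in\mathbb Z^d}$. Apply Lemma 7 to $n^{-1/2-\eta}f_n$, and then Kronecker's lemma. This gives $\|\hat\pi_nf-\pi f\|_{\ell^2}=o(n^{-1/2+\eta})$.

Each of the $O(n^{d\eta})$ coefficients of $p_n$ therefore has error $O(n^{-1/2+(d+1)\eta})$. The omitted Fourier tail of the smooth function $p$ is $O(1/n)$. ∎

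## 6 Examples

We take $d=1$. The rates depend on the system only through $p$, so each example applies to every pair $(U,\xi)$ with that marginal. All statements hold almost surely.

**A single well.** Let $p(z)=(1-r^2)/(1-2r\cos z+r^2)$ with $0<r<1$. Then $F(z)=-2\sum_{j\ge1}j^{-1}r^j\cos jz$, and Corollary 5 gives

$$\|F_n-F\|_2=r^{(1+o(1))\sqrt{2\log\log n}/\sigma}.$$

**Two wells.** Let $p(z)\propto\cosh(s\cos z)$ with $s>0$, a mixture of two von Mises laws. This function has complex zeros, so $F$ is not entire. The error is not $O((\log n)^{-c})$ for any $c>0$.

**A flat landscape.** Let $p=1$, so that the initial estimate $F_0=0$ is already exact. Here $\theta=\infty$. The error is $O((\log n)^{-1+c})$ for every $c>0$, but it is not $O((\log n)^{-1-c})$. The same holds whenever $F$ is a trigonometric polynomial.

## Appendix A. The assumptions for the Langevin sampler

In both appendices, constants do not depend on $V$, $x$ or $m$. Let $\Theta_1,\dots,\Theta_d$ be the columns of $(D\xi)^T\big(D\xi\,(D\xi)^T\big)^{-1}$. These are smooth vector fields on $M$, and for smooth $g$

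$$\Theta_l\cdot\nabla(g\circ\xi)=(\partial_lg)\circ\xi .$$

**Lemma 9.** *The Langevin sampler satisfies (A1)–(A3).*

*Proof.* Let $\rho_s$ be the density of $Y_s$ when $Y_0=x$. It is smooth and positive for $s>0$. By Girsanov's theorem and Itô's formula, the law of $Y$ on $[0,s]$ has density

$$\exp\Big(\tfrac12\big(W(x)-W(Y_s)\big)+\int_0^s\big(\tfrac12\Delta W-\tfrac14|\nabla W|^2\big)(Y_t)\,dt\Big)$$

with respect to the law of $x+\sqrt2B$. If $G_s$ is the heat kernel of $M$, it follows that

$$\rho_s(y)\le G_s(x,y)\exp\Big(\tfrac12\big(W(x)-W(y)\big)+\tfrac s2\|\Delta W\|_\infty\Big). \tag{15}$$

**(A1).** The uniform law on $M$ has spectral gap $1$. By the bounded perturbation principle [1, Section 4.2], $\pi_V$ has gap at least $e^{-\operatorname{osc}W}$. By (15), the density of $P_V(x,\cdot)$ with respect to $\pi_V$ is at most $e^{C(1+\|V\|_{C^2})}$. Hence

$$\|P_V^{l+1}f-\pi_Vf\|_\infty\le e^{C(1+\|V\|_{C^2})}\exp\big(-l\delta e^{-\operatorname{osc}W}\big)\|f\|_\infty .$$

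Summing over $l$ gives (A1).

**(A2).** The relative entropy between the two path laws on $[0,\delta]$ is at most $\frac\delta4\|\nabla((V-V')\circ\xi)\|_\infty^2$. Pinsker's inequality gives (A2).

**(A3).** Let $\|V\|_{C^3}\le m$ and $\Delta V(\xi(x))\le-\varepsilon m$, with $m$ large. Put

$$J_s=\nabla\log\rho_s+\nabla W,\qquad I(s)=\int|J_s|^2\rho_s,\qquad\chi(s)=-\int(\Delta V\circ\xi)\,\rho_s .$$

Let $s_0=m^{-2}$ and $\mathcal D=\int_{s_0}^\delta I(s)\,ds$. We bound $\mathcal D$ from above and from below.

*Upper bound.* The function $W$ is $Cm$-Lipschitz, and $G_s(x,y)\le Cs^{-D/2}e^{-\operatorname{dist}(x,y)^2/(4s)}$ for $s\le1$. So (15) gives

$$\rho_{s_0}(y)\le Cm^De^{-m^2\operatorname{dist}(x,y)^2/8}.$$

In particular $\mathbb E\operatorname{dist}(x,Y_{s_0})\le C/m$. Since $\Delta V\circ\xi$ is also $Cm$-Lipschitz, we get

$$\int\rho_{s_0}\log\rho_{s_0}\le C\log m,\qquad\mathbb EW(Y_{s_0})\le W(x)+C,\qquad\chi(s_0)\ge\varepsilon m-C .$$

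The Fokker–Planck equation reads $\partial_s\rho_s=\operatorname{div}(\rho_sJ_s)$. It shows that $\int(\log\rho_s+W)\rho_s$ has derivative $-I(s)$. Since $\int\rho_\delta\log\rho_\delta\ge0$ and $U$ is bounded,

$$\mathcal D\le V(\xi(x))-\mathbb EV(\xi(Y_\delta))+C\log m . \tag{16}$$

*Lower bound.* Let $\varphi_l=(\partial_lV)\circ\xi$. Integration by parts gives

$$\chi(s)=\sum_l\int\varphi_l\operatorname{div}(\rho_s\Theta_l)=\sum_l\int\varphi_l\big(\operatorname{div}\Theta_l+\Theta_l\cdot(J_s-\nabla U)-\varphi_l\big)\rho_s\le C\big(1+I(s)\big),$$

where the last step uses $\varphi(A-\varphi)\le A^2/4$. The Fokker–Planck equation and Cauchy–Schwarz also give $|\chi'(s)|\le Cm\sqrt{I(s)}$.

Consider the interval $[s_0,s_0+m^{-1/2}]$, which lies in $[s_0,\delta]$ for large $m$. There are two cases.

* If $\chi\ge\varepsilon m/2$ throughout the interval, then $\mathcal D\ge m^{-1/2}(c\varepsilon m-1)$.
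* Otherwise $\chi$ falls by at least $\varepsilon m/4$ on it. Cauchy–Schwarz then gives $\varepsilon m/4\le Cm^{3/4}\sqrt{\mathcal D}$.

In both cases $\mathcal D\ge c_\varepsilon\sqrt m$ for large $m$. By (16) and Jensen's inequality,

$$P_V(e^{-aV\circ\xi})(x)\ge e^{-aV(\xi(x))}\exp\big(ac_\varepsilon\sqrt m-C\log m\big).$$

The last factor exceeds $L$ for large $m$. ∎

## Appendix B. The assumptions for the Metropolis sampler

**Lemma 10.** *The Metropolis sampler satisfies (A1)–(A3).*

*Proof.* **(A1).** Some fixed power $l_0$ of the proposal kernel dominates a positive multiple of the uniform law. Every proposal is accepted with probability at least $e^{-\operatorname{osc}W}$. So $P_V^{l_0}(x,\cdot)$ dominates $\alpha$ times the uniform law, where $\alpha=ce^{-l_0\operatorname{osc}W}$. Doeblin's bound [8] gives

$$\|P_V^lf-\pi_Vf\|_\infty\le2(1-\alpha)^{\lfloor l/l_0\rfloor}\|f\|_\infty ,$$

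and summing over $l$ gives (A1).

**(A2).** Replacing $V$ by $V'$ changes each acceptance probability by at most $2\|V-V'\|_\infty$.

**(A3).** Put $z=\xi(x)$. There is an $l$ with $\partial_l^2V(z)\le-\varepsilon m/d$. Choose the sign for which $\pm\partial_lV(z)\le0$. Follow the flow of $\pm\Theta_l$ from $x$ for a time $\eta\le\varepsilon/d$, independent of $m$ and so small that the endpoint $x'$ lies within $\delta/2$ of $x$.

Along this flow only the $l$-th coordinate of $\xi$ changes, and it changes at unit speed. Taylor's formula gives

$$V(\xi(x'))\le V(z)-\frac{\varepsilon m\eta^2}{2d}+\frac{m\eta^3}6\le V(z)-\frac{\varepsilon m\eta^2}{3d}.$$

Since $V\circ\xi$ is $Cm$-Lipschitz, we have $V\circ\xi\le V(z)-c_\varepsilon m$ on a ball around $x'$ whose radius is at most $\delta/2$ and does not depend on $m$. The proposal falls in this ball with probability at least some $c'_\varepsilon>0$. For large $m$ it is then accepted, because it lowers $W$. Hence

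$$P_V(e^{-aV\circ\xi})(x)\ge c'_\varepsilon\,e^{ac_\varepsilon m}\,e^{-aV(z)},$$

which proves (A3). ∎
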